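\documentclass[11pt,a4paper]{article}
\usepackage[hscale=0.8,vscale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]

\title{Linear fractional stable motion: slow points and the exact modulus of non-differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the symmetric $\al$-stable linear fractional stable motion of index $H>1/\al$. Its largest wavelet coefficients describe the roughest points of its paths; we describe the smoothest ones. We prove that $X$ has slow points, that is, times at which $\ell(t)=\limsup_{h\to0}|h|^{-H}|X(t+h)-X(t)|$ is finite, and that $\ell$ attains the same positive deterministic minimum in every interval. The times of a Borel set $E$ at which $\ell(t)=c$ form a set of Hausdorff dimension $\dim E-\lambda(c)$, where $\lambda$ is a decreasing homeomorphism of $(0,\infty)$, of order $c^{-1/H}$ at zero and $c^{-\al}$ at infinity. We also find the exact modulus of non-differentiability. The dimension formula extends to all continuous self-similar symmetric stable processes with stationary increments whose extremal dependence decays polynomially. In contrast, harmonizable fractional stable motion has no slow point. The main tool is a reverse correlation inequality for symmetric stable laws.
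\end{abstract}

\section{Introduction and statement of the main results}

Fix $\al\in(1,2)$ and $H\in(1/\al,1)$, and write $(z)_+:=\max\{z,0\}$. The linear fractional stable motion (lfsm) with these parameters is the continuous modification of the process
\begin{equation}\label{eq:lfsm}
X_{H,\al}(t):=\int_\R\Big\{(t-u)_+^{H-1/\al}-(-u)_+^{H-1/\al}\Big\}\,\mathrm{Z}_\al(du),\qquad t\in\R .
\end{equation}
Here $\mathrm{Z}_\al$ is the symmetric $\al$-stable (S$\al$S) random measure normalized by $\E\exp(\mathrm{i}\int f\,d\mathrm{Z}_\al)=\exp(-\int|f|^\al)$. This process is $H$-self-similar and has stationary increments \cite{SamTaq}.

The roughest points of its paths are well understood. The uniform H\"older exponent is $H-1/\al$ \cite{Tak}. Ayache and Hamonier \cite{AH12} proved that the largest wavelet coefficient at scale $j$ is of size $2^{-j(H-1/\al+o(1))}$, so that it reveals $\al$. Balan\c{c}a \cite{Bal} showed that the pointwise H\"older exponents fill the interval $[H-1/\al,H]$. Our subject is the right end of this interval. For a continuous $H$-self-similar process $X$, set
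\begin{equation}\label{eq:ell}
\ell(t):=\limsup_{h\to0}\frac{|X(t+h)-X(t)|}{|h|^H},
\end{equation}
and call $t$ a \emph{slow point} when $\ell(t)<\infty$. For lfsm, a given time is almost surely not slow (see \cite{AH14}).

Brownian slow points were discovered by Kahane (see \cite{Kah}). Their critical constant and their Hausdorff dimension were found by Davis, Greenwood and Perkins \cite{Dav,DP,GP,Per}, with the help of the Markov property. Existence was proved much later for fractional Brownian motion \cite{EL} and for the generalized Rosenblatt process \cite{DL}. Khoshnevisan and Lee \cite{KL} have recently analysed the slow points of fractional Brownian motion by localizing its moving average representation. The exact modulus of non-differentiability is due to Cs\"org\H{o} and R\'ev\'esz \cite{CR} for Brownian motion, and to Wang and Xiao \cite{WX} for fractional Brownian motion. All these processes have moments of every order. For lfsm, to our knowledge, it was not known whether slow points exist, nor whether $\ell$ can vanish somewhere.

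We answer these questions for a large class of stable processes. Write $\osc(f,I):=\max_If-\min_If$. A process $\{X(t)\}_{t\in\R}$ will be called \emph{admissible} when {\em it is a non-zero S$\al$S process, $\al\in(0,2)$, with continuous paths and stationary increments, it is self-similar of index $H>0$, and for some $\gamma>0$,
\begin{equation}\label{eq:adm}
\theta(k):=\lim_{y\to+\infty}y^\al\,\PR\Big(\osc(X,[0,1])>y,\ \osc(X,[k,k+1])>y\Big)=O(k^{-\gamma})
\end{equation}
as the integer $k$ tends to $+\infty$.} The limit in $y$ always exists, and we shall see that lfsm is admissible. Our approach has the following steps.

\begin{itemize}
\item The cost of being slow over $n$ scales is
\begin{equation}\label{eq:pn}
p_n(c):=\PR\Big(|X(h)|\le c|h|^H\ \text{ whenever } e^{-n}\le|h|\le1\Big),\qquad c>0,\ n\ge1 .
\end{equation}
We show that the exponent
\begin{equation}\label{eq:lambda}
\lambda(c):=-\lim_{n\to+\infty}n^{-1}\log p_n(c)
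\end{equation}
exists, and that it is continuous and strictly decreasing, although stable laws are not log-concave.

\item One then has to decouple the behaviour of $X$ near two different times. In \cite{AH12}, independence is obtained by cutting a stochastic integral into a local part and a remainder, and the remainder is controlled by its tail. Such an additive error is too large here, because the tails are polynomial and the events at stake are very unlikely.

\item We prove instead a decoupling inequality with a multiplicative error. Let $U$ be an S$\al$S random variable with L\'evy measure $\nu$ in a separable Banach space $\B$. Let $\Phi,\Psi:\B\to[0,\infty)$ be even and convex. Assume that $|\Phi(x+f)-\Phi(x)|\le a(f)$ and $|\Psi(x+f)-\Psi(x)|\le b(f)$ for all $x,f\in\B$, where $a$ and $b$ are continuous seminorms. Then
\begin{equation}\label{eq:main}
1\le\frac{\E\,e^{-\Phi(U)-\Psi(U)}}{\E\,e^{-\Phi(U)}\;\E\,e^{-\Psi(U)}}\le e^{4\rho(a,b)},
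\qquad\text{where }\ \rho(a,b):=\int(a\wedge1)(b\wedge1)\,d\nu .
\end{equation}
The first inequality is known \cite{ENT,Roy}. We have not found the second one in the literature. Its point is that it does not deteriorate when the expectations are small.

\item Finally, we replace the constraint in (\ref{eq:pn}) by a convex penalty whose stiffness grows slowly with the scale, and we use (\ref{eq:main}) in a second moment argument.
\end{itemize}

This leads to the following theorem, in which $\dim$ is the Hausdorff dimension.

\begin{Theo}\label{Th:slow}
Let $X$ be admissible.
\begin{itemize}
\item[(i)] The limit (\ref{eq:lambda}) exists and defines a decreasing homeomorphism $\lambda$ of $(0,\infty)$ onto itself. Moreover, $c^\al\lambda(c)$ tends to a limit $A\in(0,\infty)$ as $c\to+\infty$.
\item[(ii)] Let $E\subseteq\R$ be a non-empty Borel set and let $c>0$. If $\lambda(c)<\dim E$, then almost surely
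\begin{equation}\label{eq:dim}
\dim\{t\in E:\ell(t)=c\}=\dim\{t\in E:\ell(t)\le c\}=\dim E-\lambda(c).
\end{equation}
If $\lambda(c)>\dim E$, both sets are almost surely empty. Hence $\inf_E\ell=\lambda^{-1}(\dim E)$ almost surely, with $\lambda^{-1}(0):=\infty$.
\item[(iii)] Set $c_*:=\lambda^{-1}(1)\in(0,\infty)$. Almost surely, on every non-empty open interval $I$, the function $\ell$ has a minimum, which equals $c_*$, and
$$
\dim\{t\in I:\ell(t)\le c\}=1-\lambda(c)\qquad\text{for all }c\ge c_* .
$$
\end{itemize}
\end{Theo}

At a slow point the path is calm at all small scales. The next theorem says how calm it can be at a single scale.

\begin{Theo}\label{Th:mod}
Let $X$ be admissible. The limit
\begin{equation}\label{eq:K}
K:=-\lim_{\ep\to0_+}\ep^{1/H}\log\PR\Big(\sup_{[0,1]}|X|\le\ep\Big)
\end{equation}
exists in $[0,\infty)$, and almost surely
\begin{equation}\label{eq:mod}
\lim_{r\to0_+}\Big(\frac{|\log r|}{r}\Big)^{H}\inf_{t\in[0,1]}\ \sup_{0\le h\le r}|X(t+h)-X(t)|=K^H .
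\end{equation}
\end{Theo}

For lfsm, the existence and the positivity of $K$ are due to Lifshits and Simon \cite{LS}. In this case we can identify both ends of $\lambda$.

\begin{Theo}\label{Th:lfsm}
The lfsm (\ref{eq:lfsm}) is admissible, and its exponent satisfies
$$
\lim_{c\to0_+}c^{1/H}\lambda(c)=2K,\qquad
\lim_{c\to+\infty}c^{\al}\lambda(c)=\frac2\pi\,\Gamma(\al)\sin\Big(\frac{\pi\al}2\Big)\bigg(1+\frac{(\al H-1)^{\al H-1}}{(\al H)^{\al H}}\bigg).
$$
\end{Theo}

Thus $\al$, which \cite{AH12} recovers from the roughest points of a path, can also be read from the smoothest ones: the codimension of $\{\ell\le c\}$ decays like $c^{-\al}$. Assumption (\ref{eq:adm}) cannot be dropped, as the other classical stable extension of fractional Brownian motion shows.

\begin{Prop}\label{Prop:harm}
For all $\al\in(0,2)$ and $H\in(0,1)$, the real harmonizable fractional stable motion almost surely has no slow point.
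\end{Prop}

\section{Proofs}

The probability space is complete. The letter $C$ stands for positive finite constants which may change from line to line, and $[\cdot]$ is the integer part.

\subsection{Proof of Relation (\ref{eq:main})}

We use the following classical facts on an S$\al$S variable $U$ in a separable Banach space $\B$ (see \cite[Chapter 5]{LT}). Its L\'evy measure $\nu$ is the unique symmetric measure on $\B\setminus\{0\}$, finite outside the unit ball and satisfying $\nu(u\,\cdot)=u^{-\al}\nu(\cdot)$ for $u>0$, such that $\E e^{\mathrm{i}\zeta(U)}=\exp\int(\cos\zeta-1)\,d\nu$ for all continuous linear forms $\zeta$. For every continuous seminorm $a$,
\begin{equation}\label{eq:tail}
\lim_{y\to+\infty}y^\al\,\PR(a(U)>y)=\nu(a>1).
\end{equation}
Lastly, let $g_i$ be independent standard Gaussian variables, and let $\Pi=\{f_i\}$ be an independent Poisson process of intensity $\nu/\E|g_1|^\al$, ordered by decreasing norm. The LePage series $\sum_ig_if_i$ converges almost surely in $\B$ and has the law of $U$; we identify $U$ with it. The conditional law $Q_\Pi$ of $U$ given $\Pi$ is centered Gaussian.

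The maximum of two seminorms is a seminorm. So (\ref{eq:tail}) and inclusion-exclusion give $y^\al\,\PR(a(U)>y,\,b(U)>y)\to\nu(a>1,\,b>1)$. In particular, the limit in (\ref{eq:adm}) exists, and
\begin{equation}\label{eq:rho}
\rho(a,b)=\int_0^1\!\!\int_0^1\nu(a>u,\ b>v)\,du\,dv
\end{equation}
depends only on the law of $(a(U),b(U))$. We shall use freely that $\rho$ is non-decreasing and subadditive in each argument, that $\rho(ua,b)\le u\rho(a,b)$ for $u\ge1$, and that $\rho(ua,ub)=u^\al\rho(a,b)$ for $u>0$.

Let $\mathcal L$ be the class of even, upper semicontinuous, log-concave functions from $\B$ to $[0,1]$. It is stable under products and contains the indicators of closed symmetric convex sets. A centered Gaussian measure $Q$ on $\B$ is log-concave and charges every centered ball. For $F,G\in\mathcal L$ and $f\in\B$, it satisfies
$$
\int F(x+f)\,Q(dx)\le\int F\,dQ\qquad\text{and}\qquad\int FG\,dQ\ge\int F\,dQ\int G\,dQ .
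$$
The first relation is Anderson's inequality (see \cite{Bog} for this and the other standard Gaussian facts), and the second is Royen's correlation inequality \cite{Roy}. We also need the Harris--FKG inequality \cite[Theorem 20.4]{LP}: two bounded non-increasing functionals of a Poisson process have a non-negative covariance.

The next lemma is known (see \cite{ENT}). We recall a proof because the same argument will be needed later.

\begin{Lem}\label{lem:corr}
For all $F,G\in\mathcal L$ and $f\in\B$,
\begin{equation}\label{eq:And}
\E F(U+f)\le\E F(U),
\end{equation}
\begin{equation}\label{eq:corr}
\E\big(F(U)G(U)\big)\ge\E F(U)\,\E G(U).
\end{equation}
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Conditioning on $\Pi$ gives (\ref{eq:And}). Adding points to $\Pi$ convolves $Q_\Pi$ with another probability measure. By Anderson's inequality, $\int F\,dQ_\Pi$ is therefore a non-increasing functional of $\Pi$; we give it the value $0$ on the configurations for which the series diverges. Royen's inequality for $Q_\Pi$, followed by the Harris--FKG inequality, gives (\ref{eq:corr}).
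\end{proof}

We turn to (\ref{eq:main}). The functions $F:=e^{-\Phi}$ and $G:=e^{-\Psi}$ belong to $\mathcal L$, so the first inequality is (\ref{eq:corr}). They are bounded and continuous. Hence it suffices to prove the second inequality with $U$ replaced by $U_\ep:=\sum_{\|f_i\|>\ep}g_if_i$, for each $\ep>0$. This variable is compound Poisson, with a finite L\'evy measure $\nu_\ep\le\nu$.

We use the interpolation of Houdr\'e, P\'erez-Abreu and Surgailis \cite{HPS}. Let $L_0,L_1,L_2$ be independent compound Poisson processes with L\'evy measure $\nu_\ep$. For $\tau\in[0,1]$, set
$$
V:=L_0(\tau)+L_1(1-\tau),\qquad V':=L_0(\tau)+L_2(1-\tau),\qquad J(\tau):=\E\big(F(V)G(V')\big).
$$
Then $J(0)=\E F(U_\ep)\,\E G(U_\ep)$ and $J(1)=\E(F(U_\ep)G(U_\ep))$. The generators of the three processes are bounded operators, and differentiation gives
\begin{equation}\label{eq:deriv}
J'(\tau)=\int\E\Big(\big(F(V+f)-F(V)\big)\big(G(V'+f)-G(V')\big)\Big)\,\nu_\ep(df).
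\end{equation}
Since $|e^{-u}-e^{-v}|\le(|u-v|\wedge1)(e^{-u}+e^{-v})$, the integrand in (\ref{eq:deriv}) is at most
$$
\big(a(f)\wedge1\big)\big(b(f)\wedge1\big)\sum_{i,k\in\{0,1\}}\E\big(F(V+if)\,G(V'+kf)\big).
$$
Each jump has the form $g_if_i$, so the law of $(V,V')$ is a mixture of centered Gaussian laws on $\B\times\B$. The function $(x,x')\mapsto F(x)G(x')$ is even and log-concave. By Anderson's inequality, each of the four expectations is at most $J(\tau)$. Consequently $J'(\tau)\le4\rho(a,b)J(\tau)$, and $J(1)\le e^{4\rho(a,b)}J(0)$. $\Box$

\subsection{Proof of Part $(i)$ of Theorem~\ref{Th:slow}}

From now on $X$ is admissible. We view it as a random variable in the space of continuous functions on a compact interval containing all the times under consideration. The values of $\rho$ do not depend on the choice of this interval. For a compact interval $I$ of length $|I|>0$, for $t\in\R$ and for $j\in\Z_+$, define the seminorms
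$$
N_I(f):=|I|^{-H}\osc(f,I),\qquad N_{t,j}(f):=\sup_{e^{-j-1}\le|h|\le e^{-j}}\frac{|f(t+h)-f(t)|}{|h|^H}.
$$
Assumption (\ref{eq:adm}) concerns a single scale. We first show that it controls the dependence between different scales too.

\begin{Lem}\label{lem:dep}
There is $\kappa>0$ such that, for all compact intervals $I$ and $J$,
\begin{equation}\label{eq:dep1}
\rho(N_I,N_J)\le C\Delta^{-\kappa},\qquad\text{where }\ \Delta:=\frac{\mathrm{diam}(I\cup J)}{|I|\wedge|J|}.
\end{equation}
In particular, for all $s,t\in\R$ and $j,k\in\Z_+$,
\begin{equation}\label{eq:dep2}
\rho(N_{t,j},N_{s,k})\le C\max\big\{e^{|j-k|},\ |t-s|\,e^{j\vee k}\big\}^{-\kappa}.
\end{equation}
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
We may suppose that $\gamma\le1$. The quantity $\rho(N_I,N_J)$ is the scalar product in $L^2(\nu)$ of $e_I:=N_I\wedge1$ and $e_J:=N_J\wedge1$. It does not change when the same increasing affine map is applied to $I$ and $J$.

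By homogeneity, $\nu(N_{[0,1]}>u,\,N_{[k,k+1]}>v)$ is bounded by $\theta(|k|)(u\wedge v)^{-\al}$ and by $\theta(0)(u\vee v)^{-\al}$. It is thus bounded by their geometric mean. Since $\al<2$, (\ref{eq:rho}) gives
\begin{equation}\label{eq:dep3}
\langle e_{[0,1]},e_{[k,k+1]}\rangle\le C\theta(|k|)^{1/2}\le C(1+|k|)^{-\gamma/2},\qquad k\in\Z .
\end{equation}
Now suppose that $I=[0,1]$ and $|J|=1/R$ with $R\ge1$. Choose $k\in\Z$ such that $J\subseteq[k,k+2]$. Then $e_J\le R^H(e_{[k,k+1]}+e_{[k+1,k+2]})$ and $\Delta/R\le|k|+3$, whence
\begin{equation}\label{eq:dep4}
\langle e_I,e_J\rangle\le CR^{H+\gamma/2}\Delta^{-\gamma/2}.
\end{equation}
On the other hand, for $0\le i<[R]$,
$$
\langle e_I,e_J\rangle=\langle e_{I+i/R},e_{J+i/R}\rangle\le2^H\langle e_{[0,2]},e_{J+i/R}\rangle .
$$
Averaging over $i$, and using the Cauchy--Schwarz inequality and (\ref{eq:dep3}), we get
\begin{equation}\label{eq:dep5}
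\langle e_I,e_J\rangle\le C\,\Big\|\frac1{[R]}\sum_{0\le i<[R]}e_{J+i/R}\Big\|_{L^2(\nu)}\le CR^{-\gamma/4}.
\end{equation}
Relation (\ref{eq:dep1}) follows from (\ref{eq:dep4}) when $R^{H+\gamma/2}\le\Delta^{\gamma/4}$, and from (\ref{eq:dep5}) otherwise. It implies (\ref{eq:dep2}) because $N_{t,j}\le(2e)^HN_{[t-e^{-j},\,t+e^{-j}]}$.
\end{proof}

In the rest of this subsection, $\B=C[-1,1]$ and $M_n:=\max_{0\le j<n}N_{0,j}$, so that $p_n(c)=\PR(M_n(X)\le c)$. The operator $Sf:=e^Hf(\cdot/e)$ preserves the law of $X$, and $N_{0,j}=N_{0,0}\circ S^j$. By uniqueness of the L\'evy measure, the non-zero points of $S\Pi$ have the law of $\Pi$. Hence the image of $Q_\Pi$ under $N_{0,j}$ is a random measure whose law does not depend on $j$.

One has $p_1(c)>0$, and $p_{n+m}(c)\ge p_n(c)p_m(c)$ by (\ref{eq:corr}). By subadditivity, $\lambda(c)$ exists, is finite, and satisfies
\begin{equation}\label{eq:fekete}
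p_n(c)\le e^{-n\lambda(c)}\qquad\text{for all }n\ge1.
\end{equation}
The sequence $A_n:=\nu(M_n>1)$ is subadditive too, and $A_1>0$ since $X$ is non-zero. The Cauchy--Schwarz inequality and (\ref{eq:dep2}) give
$$
(nA_1)^2\le A_n\sum_{0\le j,k<n}\nu(N_{0,j}>1,\ N_{0,k}>1)\le CnA_n .
$$
Therefore
\begin{equation}\label{eq:A}
A:=\lim_{n\to+\infty}A_n/n\in(0,\infty).
\end{equation}

The following two lemmas give the continuity and the strict monotonicity of $\lambda$.

\begin{Lem}\label{lem:cont}
The function $\lambda$ is continuous on $(0,\infty)$.
\end{Lem}

\begin{Lem}\label{lem:strict}
For each $y>0$, there is $\ep_y>0$ such that $\lambda(c)-\lambda(c')\ge\ep_y\big(1-(c/c')^\al\big)$ whenever $0<c<c'$ and $c\le y/3$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $0<b<c<c'$, and write $c=(1-\vartheta)c'+\vartheta b$. The log-concavity of $Q_\Pi$ and Royen's inequality give
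$$
Q_\Pi(M_n\le c)\ge Q_\Pi(M_n\le c')^{1-\vartheta}Q_\Pi(M_n\le b)^{\vartheta}\ge Q_\Pi(M_n\le c')\prod_{j=0}^{n-1}Q_\Pi(N_{0,j}\le b)^\vartheta .
$$
All the factors on the right are non-negative, non-increasing functionals of $\Pi$. By the Harris--FKG inequality, $p_n(c)\ge p_n(c')\big(\E\,Q_\Pi(N_{0,0}\le b)^\vartheta\big)^n$. Thus
$$
0\le\lambda(c)-\lambda(c')\le-\log\E\big(Q_\Pi(N_{0,0}\le b)^\vartheta\big).
$$
As $Q_\Pi(N_{0,0}\le b)>0$ almost surely, the right-hand side tends to $0$ with $\vartheta=(c'-c)/(c'-b)$. So $\lambda$ is uniformly continuous on $[2b,\infty)$, for every $b>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
Set $D:=\{M_n\le c\}$ and $v_j(\Pi):=\int N_{0,j}^2\,dQ_\Pi$. The functional $v_j$ is non-decreasing and almost surely finite. Hence $q:=\E\exp\big(-y^2/(6v_j(\Pi))\big)$ is smaller than $1$, and it does not depend on $j$. We claim that
\begin{equation}\label{eq:shift}
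\PR(uX+f\in D)\le q\,\PR(uX\in D)\qquad\text{when } 0<u\le1\text{ and }M_n(f)>y .
\end{equation}
Choose $j<n$ and a linear form $\zeta$ such that $|\zeta|\le N_{0,j}$ and $x:=\zeta(f)>y$. Argue conditionally on $\Pi$, so that $V:=uX$ is Gaussian. Let $v\le v_j(\Pi)$ be the conditional variance of $\zeta(V)$. If $v=0$, then $V+f\notin D$ almost surely. Otherwise set $f_0:=f-(x/v)\,\E(\zeta(V)V\mid\Pi)$, which satisfies $\zeta(f_0)=0$. The Cameron--Martin formula gives
$$
\PR(V+f\in D\mid\Pi)=\E\Big(\mathbf 1_D(V+f_0)\exp\Big(\frac{x\zeta(V)}v-\frac{x^2}{2v}\Big)\ \Big|\ \Pi\Big).
$$
When $V+f_0\in D$, one has $|\zeta(V)|\le c\le x/3$. With Anderson's inequality, we obtain in both cases
$$
\PR(V+f\in D\mid\Pi)\le\exp\Big(-\frac{y^2}{6v_j(\Pi)}\Big)\,\PR(V\in D\mid\Pi).
$$
The first factor is non-decreasing in $\Pi$ and the second is non-increasing. So (\ref{eq:shift}) follows from the Harris--FKG inequality.

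Now let $\tau:=(c/c')^\al$, let $k\ge1$, and set $\tau_i:=\tau+i(1-\tau)/k$. If $X'$ is an independent copy of $X$, then $\tau_{i+1}^{1/\al}X$ has the law of $\tau_i^{1/\al}X+((1-\tau)/k)^{1/\al}X'$. Conditioning on $X'$, and using (\ref{eq:shift}) and (\ref{eq:And}), we get, for $0\le i<k$,
$$
\PR\big(\tau_{i+1}^{1/\al}X\in D\big)\le\big(1-(1-q)\pi_k\big)\,\PR\big(\tau_i^{1/\al}X\in D\big),
$$
where $\pi_k:=\PR\big(M_n(X)>y\,(k/(1-\tau))^{1/\al}\big)$. Hence $p_n(c)\le(1-(1-q)\pi_k)^k\,p_n(c')$. By (\ref{eq:tail}), $k\pi_k\to(1-\tau)y^{-\al}A_n$ as $k\to+\infty$, so that
$$
p_n(c)\le\exp\big(-(1-q)(1-\tau)y^{-\al}A_n\big)\,p_n(c').
$$
In view of (\ref{eq:A}), the lemma holds with $\ep_y:=(1-q)y^{-\al}A$.
\end{proof}

Lemma~\ref{lem:strict} shows that $\lambda$ is strictly decreasing. Taking $c'=2c$ in it shows that $\lambda(0_+)=\infty$. To finish the proof of Part~$(i)$, it remains to check that $c^\al\lambda(c)\to A$.

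By (\ref{eq:fekete}) and (\ref{eq:tail}), $\limsup_{c\to\infty}c^\al\lambda(c)\le A_n/n$ for every $n$. For the lower bound, fix $n\ge1$ and $\beta,\delta>0$, and set
$$
M^{(i)}:=\max_{in\le j<(i+1)n}N_{0,j},\qquad F_i:=\exp\Big(-\beta\big(M^{(i)}(X)/c-1\big)_+\Big).
$$
By (\ref{eq:dep2}), the sum of $\rho(N_{0,j},N_{0,j'})$ over all pairs with $j<in\le j'$ is bounded uniformly in $i$ and $n$. So $\sum_{0\le i<i'<k}\rho(M^{(i)},M^{(i')})\le Ck$, with $C$ independent of $n$. Applying (\ref{eq:main}) $k-1$ times, we obtain
$$
p_{kn}(c)\le\E\prod_{i=0}^{k-1}F_i\le(\E F_0)^k\exp\big(Ck\beta^\al c^{-\al}\big).
$$
Moreover, $-\log\E F_0\ge1-\E F_0\ge(1-e^{-\beta\delta})\,\PR\big(M_n(X)>(1+\delta)c\big)$. Therefore
$$
\liminf_{c\to+\infty}c^\al\lambda(c)\ge(1-e^{-\beta\delta})(1+\delta)^{-\al}\frac{A_n}n-\frac{C\beta^\al}n .
$$
We conclude by letting $n\to+\infty$, then $\beta\to+\infty$, then $\delta\to0$. $\Box$

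\subsection{Proof of Parts $(ii)$ and $(iii)$ of Theorem~\ref{Th:slow}}

For $s\ne t$, let $m(s,t)$ be the smallest $m\in\Z_+$ such that $e^{-m}\le|t-s|$, and set $p_0:=1$. We need two lemmas. They follow the first and second moment scheme that is classical in random covering problems (see \cite{Kah}).

\begin{Lem}\label{lem:upper}
Let $E\subseteq\R$ and $c>0$. Almost surely, the set $\{t\in E:\ell(t)\le c\}$ is empty if $\dim E<\lambda(c)$, and has dimension at most $\dim E-\lambda(c)$ otherwise.
\end{Lem}

\begin{Lem}\label{lem:lower}
Let $(c_j)_{j\ge0}$ be a non-increasing sequence with limit $c>0$. Let $\sigma$ be a non-atomic probability measure on a compact set $E_0\subset\R$, and let $w:E_0^2\to[1,\infty]$ be lower semicontinuous. Assume that
\begin{equation}\label{eq:energy}
\iint w(s,t)\,\frac{\exp(m^{2/3})}{p_m(c_m)}\,\sigma(ds)\sigma(dt)<\infty,\qquad\text{where }m=m(s,t).
\end{equation}
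Then, almost surely, the set $\{t\in E_0:\ell(t)\le c\}$ carries a probability measure $\mu$ such that $\iint w\,d\mu\,d\mu<\infty$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\eta\ge0$ satisfy $\dim E<\lambda(c)+\eta$. By continuity, there are $c''>c'>c$ with $\dim E<\lambda(c'')+\eta$. The set $\{\ell\le c\}$ is contained in the union over $l\in\Z_+$ of the closed sets
$$
T_l:=\big\{t:\ |X(t+h)-X(t)|\le c'|h|^H\ \text{ whenever }|h|\le2e^{-l}\big\}.
$$
Fix $l$, and fix $R\ge1$ such that $c'\big((1+1/R)^H+R^{-H}\big)\le c''$. If $[u,u+r]$ meets $T_l$, then for $Rr\le|h|\le e^{-l}$,
$$
|X(u+h)-X(u)|\le c'(|h|+r)^H+c'r^H\le c''|h|^H .
$$
By self-similarity, stationarity of the increments and (\ref{eq:fekete}), every interval $I$ therefore satisfies $\PR(I\cap T_l\ne\emptyset)\le C|I|^{\lambda(c'')}$. For any covering of $E$ by intervals $I_i$, we get
$$
\E\sum_i|I_i|^\eta\,\mathbf 1_{\{I_i\cap T_l\ne\emptyset\}}\le C\sum_i|I_i|^{\lambda(c'')+\eta},
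$$
and the right-hand side can be made arbitrarily small. Thus, almost surely, $E\cap T_l$ is empty if $\eta=0$, and has zero $\eta$-dimensional Hausdorff measure if $\eta>0$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Set $\beta_j:=(1+j)^{1/4}$. For integers $0\le l\le n$, define
$$
F_t^{l,n}:=\exp\Big(-\sum_{l\le j<n}\beta_j\big(N_{t,j}(X)-c_j\big)_+\Big),\qquad z_{l,n}:=\E F_t^{l,n},\qquad\mu_{l,n}(dt):=\frac{F_t^{l,n}}{z_{l,n}}\,\sigma(dt).
$$
The number $z_{l,n}$ does not depend on $t$, and $\E\,\mu_{l,n}(E_0)=1$.

\smallskip\noindent\emph{Step 1: the two-point estimate.} Let $s\ne t$, $m:=m(s,t)$ and $m':=(m\vee l)\wedge n$. For $k\ge m$ and $j\ge0$, one has
$$
\rho(N_{t,j},N_{s,k})\le Ce^{-\kappa(|j-m|+|k-m|)/2}.
$$
Indeed, use the first term of the maximum in (\ref{eq:dep2}) when $j<m$, and the second one when $j\ge m$. We apply (\ref{eq:main}) with $a=\sum_{l\le j<n}\beta_jN_{t,j}$ and $b=\sum_{m'\le k<n}\beta_kN_{s,k}$. This gives
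$$
\E\big(F_t^{l,n}F_s^{l,n}\big)\le\E\big(F_t^{l,n}F_s^{m',n}\big)\le z_{l,n}\,z_{m',n}\,e^{\ep_l(m)},\qquad\ep_l(m):=C\Big(\sum_{j\ge l}\beta_je^{-\kappa|j-m|/2}\Big)^2 .
$$
By (\ref{eq:corr}), $z_{l,n}\ge z_{l,m'}z_{m',n}$. If $m\le l$, then $z_{l,m'}=1$. If $m>l$, then $z_{l,m'}\ge p_m(c_m)$, because $c_j\ge c_m$ for $j<m$. Consequently,
\begin{equation}\label{eq:two}
\frac{\E\big(F_t^{l,n}F_s^{l,n}\big)}{z_{l,n}^2}\le W_l(m):=
\begin{cases}e^{\ep_l(m)}&\text{if }m\le l,\\ e^{\ep_l(m)}/p_m(c_m)&\text{if }m>l.\end{cases}
\end{equation}
Since $\ep_l(m)\le C(1+m)^{1/2}$, one has $W_l(m)\le C\exp(m^{2/3})/p_m(c_m)$ for all $l$ and $m$. Also, $W_l(m)\to1$ as $l\to+\infty$, for each $m$. From (\ref{eq:two}), (\ref{eq:energy}) and dominated convergence, we deduce that
\begin{equation}\label{eq:var}
\lim_{l\to+\infty}\ \sup_{n\ge l}\mathrm{Var}\big(\mu_{l,n}(E_0)\big)=0\qquad\text{and}\qquad\sup_{l\le n}\E\iint w\,d\mu_{l,n}\,d\mu_{l,n}<\infty .
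\end{equation}

\smallskip\noindent\emph{Step 2: from the penalty to the constraint.} Consider the random compact sets
$$
G_{l,n}:=\big\{t\in E_0:\ N_{t,j}(X)\le c_j+\beta_j^{-1/2}\ \text{ for }l\le j<n\big\}.
$$
When the $j$-th condition fails, the $j$-th factor of $F_t^{l,n}$ is at most $\exp(-\beta_j^{1/2})$. The expectation of this factor is at least $p_1(c)$. So, by (\ref{eq:corr}), the product of the other factors has expectation at most $z_{l,n}/p_1(c)$. It follows that
\begin{equation}\label{eq:bad}
\sup_{n\ge l}\E\,\mu_{l,n}(E_0\setminus G_{l,n})\le\frac1{p_1(c)}\sum_{j\ge l}\exp\big(-\beta_j^{1/2}\big)\xrightarrow[l\to+\infty]{}0 .
\end{equation}

\smallskip\noindent\emph{Step 3: passage to the limit.} Let $\ep>0$. By (\ref{eq:var}) and (\ref{eq:bad}), there are $l$ and $R<\infty$ such that, for each $n\ge l$, the event
$$
\Big\{\mu_{l,n}(G_{l,n})\ge1/2\ \text{ and }\iint w\,d\mu_{l,n}\,d\mu_{l,n}\le R\Big\}
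$$
has probability at least $1-\ep$. On this event, $G_{l,n}$ carries a probability measure whose $w$-energy is at most $4R$. By Fatou's lemma, this happens for infinitely many $n$ with probability at least $1-\ep$. In that case, let $\mu$ be a weak limit point of these measures. The compact sets $G_{l,n}$ decrease with $n$, so $\mu$ is carried by their intersection, on which $\ell\le c$. By lower semicontinuity, its $w$-energy is at most $4R$. Since $\ep$ is arbitrary, the lemma is proved.
\end{proof}

We can now prove Part~$(ii)$. Lemma~\ref{lem:upper} gives the upper bounds and the emptiness statement. Suppose that $\lambda(c)<d<\dim E$. By a theorem of Besicovitch and Davies (see \cite[Section 4.2]{Fal}), $E$ contains a compact set $E_0$ of dimension $d$ which carries a probability measure $\sigma$ such that $\sigma(I)\le C|I|^d$ for all intervals $I$. The pairs $(s,t)$ with $m(s,t)=m$ have $\sigma\otimes\sigma$-measure at most $Ce^{-md}$, and $p_m(c)=e^{-m\lambda(c)+o(m)}$. Hence the integral in (\ref{eq:energy}) is finite for $c_j\equiv c$ and $w=1+|t-s|^{-\eta}$, whenever $0<\eta<d-\lambda(c)$. It is then also finite for
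$$
w(s,t):=1+\sum_{i\ge1}\delta_i|t-s|^{-\eta_i},
$$
where $0<\eta_i\uparrow d-\lambda(c)$ and the numbers $\delta_i>0$ are small enough.

Let $\mu$ be the measure given by Lemma~\ref{lem:lower}. Its $\eta_i$-energy is finite for every $i$, so it vanishes on every Borel set of dimension smaller than $d-\lambda(c)$. By Lemma~\ref{lem:upper} and the strict monotonicity of $\lambda$, this applies almost surely to $\{t\in E_0:\ell(t)\le c'\}$, for every rational $c'\in(0,c)$. Thus $\mu$ is carried by the Borel set $\{t\in E_0:\ell(t)=c\}$, whose dimension is therefore at least $d-\lambda(c)$. Letting $d$ increase to $\dim E$ along a sequence, we get (\ref{eq:dim}). The value of $\inf_E\ell$ follows by considering rational values of $c$.

For Part~$(iii)$, it is enough to treat one compact interval $E_0$ with rational endpoints and positive length. By Part~$(ii)$, almost surely $\ell\ge c_*$ on $\R$. For each $i\ge1$, one has $\lambda(c_*+1/i)<1$. So there is an increasing sequence of integers $m_i$ such that
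$$
p_m(c_*+1/i)\ge\exp\big(-m+m^{3/4}\big)\qquad\text{for all }m\ge m_i .
$$
Set $c_m:=c_*+1/i$ for $m_i\le m<m_{i+1}$, and $c_m:=c_*+1$ for $m<m_1$. Take $w=1$, and let $\sigma$ be the normalized Lebesgue measure on $E_0$. Condition (\ref{eq:energy}) holds because $\sum_m\exp(m^{2/3}-m^{3/4})<\infty$. By Lemma~\ref{lem:lower}, $E_0$ almost surely contains a point at which $\ell\le c_*$, and so $\ell=c_*$ there. Finally, by Part~$(ii)$, the dimension formula holds almost surely for all rational $c>c_*$, both on $E_0$ and on $\R$. It extends to all $c\ge c_*$, since the sets increase with $c$ and $\lambda$ is continuous. $\Box$

\subsection{Proof of Theorem~\ref{Th:mod}}

We begin with the existence of $K$. The idea of deducing it from a correlation inequality comes from the Gaussian case \cite{Shao}. Set $\phi(T):=-\log\PR(\sup_{[0,T]}|X|\le1)$, a finite non-decreasing function. By self-similarity, we must show that $\phi(T)/T$ has a finite limit.

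Fix $T\ge2$ and $\eta\in(0,1)$, and let $T':=(1-\eta)^{1/H}T$. Consider the following events, where $k,i\in\Z_+$:
$$
\sup_{0\le h\le T'}|X(kT'+h)-X(kT')|\le1-\eta\qquad(k<n),
$$
$$
\big|X((k+1)2^iT')-X(k2^iT')\big|\le\eta\,2^{-i-1}\qquad((k+1)2^i\le n).
$$
By binary expansion, the events of the second kind imply that $|X(kT')|\le\eta$ for $k\le n$. Together, all the events imply that $\sup_{[0,nT']}|X|\le1$. An event of the first kind has probability $e^{-\phi(T)}$. An event of the second kind has probability at least $C^{-1}\eta\,2^{-i}(2^iT)^{-H}$, and there are at most $n2^{-i}$ of them for each $i$. By (\ref{eq:corr}), $\phi(nT')\le n\phi(T)+Cn\log(T/\eta)$. Therefore
$$
\limsup_{u\to+\infty}\frac{\phi(u)}u\le\frac{\phi(T)+C\log(T/\eta)}{(1-\eta)^{1/H}\,T}<\infty .
$$
Taking the lower limit as $T\to+\infty$, and then letting $\eta\to0$, we obtain (\ref{eq:K}).

We shall also use the following remark. If $U$ is an S$\al$S variable in $C[0,1]$ with $U(0)=0$, then for all $\ep,\delta>0$,
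\begin{equation}\label{eq:range}
\PR\big(\osc(U,[0,1])\le2\ep\big)\le(1+2/\delta)\,\PR\Big(\sup_{[0,1]}|U|\le(1+\delta)\ep\Big).
\end{equation}
Indeed, the first event implies that $\sup|U-y|\le(1+\delta)\ep$ for some $y\in\delta\ep\Z\cap[-\ep,\ep]$, and (\ref{eq:And}) applies to each such $y$.

Denote by $\omega(r)$ the infimum in (\ref{eq:mod}). Fix $b>0$, and set $L:=|\log r|$ and $\ep:=(b/L)^H$. By (\ref{eq:K}), $\PR(\sup_{[0,1]}|X|\le\ep)=r^{K/b+o(1)}$ as $r\to0$.

Suppose first that $b<K$, and let $\delta\in(0,1)$. If $\omega(r)\le r^H\ep$, then $\osc(X,[u,u+(1-\delta)r])\le2r^H\ep$ for some $u\in\delta r\Z\cap[0,2]$. By (\ref{eq:range}),
\begin{equation}\label{eq:modlow}
\PR\big(\omega(r)\le r^H\ep\big)\le r^{-1+(1-\delta)(1+\delta)^{-1/H}K/b+o(1)},
\end{equation}
and the exponent has a positive limit when $\delta$ is small enough.

Suppose next that $b>K$, and choose $\delta>0$ with $K/b<1-2\delta$. For $0\le i<n:=[r^{\delta-1}]$, set $t_i:=ir^{1-\delta}$ and
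$$
a_i(f):=r^{-H}\sup_{0\le h\le r}|f(t_i+h)-f(t_i)|,\qquad F_i:=\exp\Big(-L^2\big(a_i(X)/\ep-1\big)_+\Big).
$$
For small $r$, the common expectation $z$ of the $F_i$ is at least $r^{1-2\delta}$. Since $a_i\le N_{[t_i,t_i+r]}$, Relations (\ref{eq:main}) and (\ref{eq:dep1}) give $\E(F_iF_k)\le z^2\exp\big(C(L^2/\ep)^\al r^{\delta\kappa}\big)$ for $i\ne k$. Also $\E F_i^2\le z$. Hence there is $\delta'>0$ such that, for small $r$,
$$
\frac{\mathrm{Var}\big(\sum_iF_i\big)}{(nz)^2}\le\frac1{nz}+\exp\big(C(L^2/\ep)^\al r^{\delta\kappa}\big)-1\le r^{\delta'} .
$$
If $\sum_iF_i\ge nz/2$, then some $F_i$ is at least $z/2\ge e^{-L}$, which means that $a_i(X)\le(1+1/L)\ep$. Chebyshev's inequality thus gives
\begin{equation}\label{eq:modup}
\PR\big(\omega(r)>(1+1/L)\,r^H\ep\big)\le4r^{\delta'} .
\end{equation}

The bounds (\ref{eq:modlow}) and (\ref{eq:modup}) are summable along $r_k:=e^{-\sqrt k}$. By the Borel--Cantelli lemma, (\ref{eq:mod}) holds along this sequence. The full limit follows, because $\omega$ is non-decreasing and $r_{k+1}/r_k\to1$. $\Box$

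\subsection{Proof of Theorem~\ref{Th:lfsm}}

Here $X=X_{H,\al}$. Set $H':=H-1/\al$, $C_\al:=\frac2\pi\Gamma(\al)\sin(\pi\al/2)$ and $\varphi_u(h):=(h-u)_+^{H'}-(-u)_+^{H'}$. Away from the origin, the L\'evy measure of $X$ is the image of $\frac12\al C_\al|x|^{-1-\al}dx\,du$ under $(x,u)\mapsto x\varphi_u$. As $\osc(\varphi_u,[k,k+1])\le C(1+|u-k|)^{H'-1}$, we get
$$
\theta(k)=C_\al\int_\R\Big(\osc(\varphi_u,[0,1])\wedge\osc(\varphi_u,[k,k+1])\Big)^\al du\le C\int_{k/2}^\infty u^{\al(H'-1)}du\le Ck^{-\al(1-H)}.
$$
So $X$ is admissible.

Let us compute the constant $A$ of (\ref{eq:A}). Set $\psi_\pm(v):=|\varphi_{\pm1}(v)|/|v|^H$. The changes of variables $u=\pm e^{-y}$ and $h=|u|v$ give
$$
A_n=C_\al\int_\R M_n(\varphi_u)^\al\,du=C_\al\sum_\pm\int_\R\ \sup_{e^{y-n}\le|v|\le e^y}\psi_\pm(v)^\al\,dy .
$$
One has $\psi_\pm(v)\le C\min\{|v|^{1-H},|v|^{-1/\al}\}$. So the values $y\notin[0,n]$ contribute $O(1)$, and for $y\in[C,n-C]$ the supremum is the global maximum. Thus $A=C_\al(\max\psi_+^\al+\max\psi_-^\al)$.

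The function $\psi_+(v)=(v-1)_+^{H'}|v|^{-H}$ is maximal at $v=\al H$, where $\psi_+^\al=(\al H-1)^{\al H-1}(\al H)^{-\al H}$. Next, $|(1+v)_+^{H'}-1|\le\min\{|v|,|v|^{H'}\}\le|v|^H$, with equality at $v=-1$. So $\max\psi_-=1$. This gives the limit at infinity.

For the limit at zero, we use the following theorem of Lifshits and Simon \cite{LS}: when $H>1/\al$, Relation (\ref{eq:K}) holds with the same constant $K\in(0,\infty)$ for $X$ and for the Riemann--Liouville process $Y_0(t):=\int_0^t(t-u)^{H'}\mathrm{Z}_\al(du)$.

Fix $k\ge1$, and cut $\{e^{-n}\le|h|\le1\}$ into the $2nk$ intervals $\pm[e^{-(i+1)/k},e^{-i/k}]$. Let $I=[u,u']$ be one of them. The event in (\ref{eq:pn}) implies that
$$
\osc(X,I)\le2c\,(1-e^{-1/k})^{-H}|I|^H .
$$
This condition depends only on the restriction of $\mathrm{Z}_\al$ to $(-\infty,u']$. Given the restriction to $(-\infty,u]$, the process $X(u+\cdot)-X(u)$ is a copy of $Y_0$ plus a known continuous function. Conditioning successively, from the rightmost interval to the leftmost one, and using (\ref{eq:And}), we obtain
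$$
p_n(c)\le\PR\Big(\osc(Y_0,[0,1])\le2c\,(1-e^{-1/k})^{-H}\Big)^{2nk}.
$$
By (\ref{eq:range}), $\liminf_{c\to0}c^{1/H}\lambda(c)\ge2Kk(1-e^{-1/k})$.

Conversely, take $n=1$ and $\eta\in(0,1)$. For each of the $2k$ intervals $I=[u,u']$, let $h_I:=\min_{h\in I}|h|=|I|/(e^{1/k}-1)$, and consider the two events
$$
|X(u)|\le\eta\,c\,h_I^H\qquad\text{and}\qquad\sup_I|X-X(u)|\le(1-\eta)\,c\,h_I^H .
$$
These $4k$ events together imply the event in (\ref{eq:pn}). Those of the first kind have a probability of order $c$ as $c\to0$. By (\ref{eq:fekete}), (\ref{eq:corr}) and (\ref{eq:K}),
$$
\limsup_{c\to0}c^{1/H}\lambda(c)\le\limsup_{c\to0}\big(-c^{1/H}\log p_1(c)\big)\le2Kk(e^{1/k}-1)(1-\eta)^{-1/H}.
$$
Letting $k\to+\infty$ and $\eta\to0$ completes the proof. $\Box$

\subsection{Proof of Proposition~\ref{Prop:harm}}

The real harmonizable fractional stable motion is $\mathrm{Re}\int_\R(e^{\mathrm{i}t\xi}-1)|\xi|^{-H-1/\al}\widetilde{\mathrm{Z}}_\al(d\xi)$, where $\widetilde{\mathrm{Z}}_\al$ is a complex isotropic $\al$-stable random measure \cite{SamTaq}. It has continuous paths \cite{KM}. Up to a constant factor, its Poisson representation is
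$$
Y(t)=\sum_ka_k\,\xi_k^{-H}\big(\cos(\xi_kt+\phi_k)-\cos\phi_k\big).
$$
Here $(a_k,\xi_k)$ is a Poisson process on $(0,\infty)^2$ of intensity $a^{-1-\al}\xi^{-1}da\,d\xi$, and the phases $\phi_k$ are independent and uniform on $[0,2\pi]$. Self-similarity, (\ref{eq:tail}) and the Borel--Cantelli lemma give $Y(t)=O(|t|)$ at infinity. By the It\^o--Nisio theorem \cite[Chapter 2]{LT}, the series therefore converges almost surely in the separable space of continuous functions that are $o(t^2)$ at infinity, normed by $\sup_t|f(t)|/(1+t^2)$.

Let $\chi:\R\to[0,1]$ be smooth, supported in $(1,2)$, and equal to $1$ on $[5/4,7/4]$. Let $\psi$ be the complex Schwartz function such that $\int e^{\mathrm{i}u\xi}\psi(u)\,du=|\xi|^H\chi(\xi)$. Integrating term by term, we get the wavelet transform
\begin{equation}\label{eq:wav}
d_j(t):=2^{jH+1}\int_\R\big(Y(t+2^{-j}u)-Y(t)\big)\psi(u)\,du=\sum_ka_k\,\chi(2^{-j}\xi_k)\,e^{\mathrm{i}(\xi_kt+\phi_k)} .
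\end{equation}
At a slow point $t$, one has $|Y(t+h)-Y(t)|\le C(|h|^H+|h|)$ for all $h$, with a random constant $C$. Hence $\sup_{j\ge1}|d_j(t)|<\infty$ there.

Only the points with $2^j<\xi_k<2^{j+1}$ contribute to (\ref{eq:wav}), so the processes $d_j$ are independent. Write $d_j=d_j'+d_j''$, where $d_j'$ collects the terms with $a_k>j^{1/\al}$. These two parts are independent. With probability at least $1/(Cj)$, the sum $d_j'$ has exactly one term, and this term satisfies $\chi(2^{-j}\xi_k)=1$. In that case $|d_j'(t)|>j^{1/\al}$ for every $t$.

Let $\Sigma_j^2$ be the sum of the $a_k^2$ over the terms of $d_j''$. The sequence $(\Sigma_j)$ is tight, since $\al<2$. Given the points $(a_k,\xi_k)$, the variable $d_j''(0)$ has second moment at most $\Sigma_j^2$, and the process $d_j''$ has subgaussian increments for the distance $C\Sigma_j\min\{1,2^j|t-s|\}$. By Dudley's entropy bound \cite[Chapter 11]{LT}, the conditional expectation of $\sup_{[0,1]}|d_j''|$ is at most $C\Sigma_j\sqrt j$. As $\sqrt j=o(j^{1/\al})$, we deduce that, for large $j$,
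$$
\PR\Big(\inf_{t\in[0,1]}|d_j(t)|\ge j^{1/\al}/2\Big)\ge\frac1{Cj}.
$$
By the second Borel--Cantelli lemma, infinitely many of these events occur almost surely. So $[0,1]$ contains no slow point. By stationarity of the increments, neither does $\R$. $\Box$

\end{document}
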